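# Efficient compressed sensing at the latent dimension of an auto-encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a signal in $\mathbb R^n$ is well described by an auto-encoder with $k$ latent variables, exhaustive search recovers it from slightly more than $k$ linear measurements. Existing efficient methods use more measurements and rely on a projection oracle, a denoiser, or special decoder weights. We remove these assumptions for auto-encoders that act separately on $B$ blocks. The encoder may be any Lipschitz map, and the decoder any ReLU or smooth network of linear size with bounded depth and layer norms. We give a polynomial-time algorithm that uses about $k+(n-k)/B+\epsilon n$ measurements. Its error is at most a dimension-free constant times the auto-encoding error plus the noise. For convolutional auto-encoders, this brings the sampling rate arbitrarily close to the information-theoretic limit $k/n$. The sensing matrix is Gaussian, with one gain per block. For smooth auto-encoders accessed as black boxes, we prove that $k+(n-k)/B$ is the exact threshold: below it, exponentially many queries are needed, even with adaptive measurements. Without the gains, the threshold rises to $n$.

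## I. Introduction

### A. Problem statement

In compressed sensing (CS), a signal $\mathbf x\in\mathbb R^n$ must be estimated from $\mathbf y=A\mathbf x+\mathbf z$, where $A$ has $m<n$ rows and $\mathbf z$ is noise. This requires a model of the signal. One of the easiest models to learn from data is an auto-encoder (AE). It consists of an encoder $f:\mathbb R^n\to\mathbb R^k$ and a decoder $g:\mathbb R^k\to\mathbb R^n$, trained so that $\|\mathbf x-g(f(\mathbf x))\|\le\delta\sqrt n$ for the signals of interest.

Peng, Jalali and Yuan [1] proved two results about such models. As $\delta\to0$, exhaustive search over the range of $g$ succeeds with $(1+\epsilon)k$ measurements. Projected gradient descent (PGD) succeeds with about $40k\log\frac1\delta$ measurements, provided that one can project exactly onto that range. Their experiments replace the projection by $g\circ f$, a method they call AE-PGD, and include an AE made of parallel networks acting on image blocks.

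Neither theorem covers this replacement. An AE that reproduces clean signals need not behave like a projection far from them, which is where PGD evaluates it. This leaves a basic question open. *Does an accurate AE, by itself, give an efficient recovery algorithm, and how many measurements does it need?*

We answer this question for AEs with $B$ blocks, including the unstructured case $B=1$. Up to $\epsilon n$, the required numbers of measurements are as follows.

| Recovery method | Measurements |
|---|---|
| Exhaustive search [1] | $k$ |
| Efficient, with the best sensing matrix | $k+(n-k)/B$ |
| Efficient, with an i.i.d. Gaussian matrix | $n$ |

The second row is achieved both for neural decoders with known weights and for smooth black-box decoders. The lower bounds in the last two rows concern black-box access. The second row says that one block is paid for at its ambient dimension, and every other block only at its latent dimension.

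### B. Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $[B]=\{1,\dots,B\}$. We write $\log$ for the base-two logarithm and $\nabla g$ for the Jacobian of $g$. A signal is split into blocks $\mathbf x_1,\dots,\mathbf x_B$ of length $n_0=n/B$. The Gaussian width of a set $\mathcal E$ is $w(\mathcal E)=\mathrm E\sup_{\mathbf e\in\mathcal E}\langle\boldsymbol\xi,\mathbf e\rangle$, where $\boldsymbol\xi\sim\mathcal N(0,I)$. Running times count real arithmetic operations and evaluations of the AE.

### C. Paper organization

The recovery guarantee is stated in Section II, and the algorithm behind it in Section III. Section IV gives the lower bounds. Earlier work is discussed in Section V, the proofs are in Section VI, and Section VII closes with open questions.

## II. Recovery using block-wise AEs

We first state the assumptions on a single block.

**Definition 1.** Let $L\ge2$, let $f:\mathbb R^{n_0}\to\mathbb R^{k_0}$ be $L$-Lipschitz, and let $g:\mathbb R^{k_0}\to\mathbb R^{n_0}$.

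1. The pair $(f,g)$ is *$L$-neural* if $g$ is a feedforward network with $N\le Ln_0$ neurons,
$$
\mathbf h=V\mathbf u+W\mathbf a+\mathbf c,\qquad a_i=\phi_i(h_i),\qquad g(\mathbf u)=O\mathbf a+\mathbf c', \tag{1}
$$
where $W$ is strictly lower triangular. Each $\phi_i$ is either the ReLU or a function whose derivative is 1-Lipschitz and bounded by 1 in absolute value. The matrices $V$, $W$, $O$, $(I-WD)^{-1}$ and $(I-DW)^{-1}$ have norm at most $L$ for every diagonal $D$ with $\|D\|\le2$.
2. The pair is *$L$-smooth* if $\|\nabla g\|\le L$ and $\nabla g$ is $(L/\sqrt{n_0})$-Lipschitz.

A decoder with $d$ layers, each of spectral norm at most $s\ge1$, meets the size and norm conditions with $L=\max\{(2s)^d,N/n_0\}$. Its weights are otherwise arbitrary, and it need not be injective or expansive. Nothing is assumed about $g\circ f$ as a projection or as a denoiser.

**Definition 2.** A *block-wise AE* applies a pair $(f_b,g_b)$ with $k_b$ latent variables to block $b$, for each $b\in[B]$. It is *$L$-regular* if each pair is $L$-neural or $L$-smooth. We set
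$$
k=\sum_b k_b,\qquad m_*=k+n_0-\min_b k_b .
$$
When the $k_b$ are equal, $m_*=k+(n-k)/B$.

The sensing matrix is
$$
A=G\Lambda,\qquad \Lambda=\operatorname{diag}(\lambda_1I_{n_0},\dots,\lambda_BI_{n_0}). \tag{2}
$$
Here $G\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, as in [1]. The gains $\lambda_b\in(0,1]$ are specified in Section III. They do not depend on the signal or on the weights.

**Theorem 1.** *Let $\epsilon,p\in(0,1)$. Consider an $L$-regular block-wise AE and any fixed $\mathbf x$ with $\max_b\|\mathbf x_b\|\le L\sqrt{n_0}$. Assume that*
$$
m_*+\epsilon n+B\le m\le n .
$$
*Let $\hat{\mathbf x}^T$ be the output of $T\ge1$ rounds of the algorithm in Section III on $\mathbf y=A\mathbf x+\mathbf z$. With probability at least $1-p-2BT\mathrm e^{-\epsilon^2n/128}$ over $A$, simultaneously for all $\mathbf z$,*
$$
\|\hat{\mathbf x}^T-\mathbf x\|\le C\Big(\|\mathbf x-g(f(\mathbf x))\|+\|\mathbf z\|+2^{-T}L\sqrt n\Big). \tag{3}
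$$
*The constant $C$ depends only on $(L,B,\epsilon,p)$, and $\log C\le (LB/\epsilon)^{O(1)}/p$. If no decoder contains a ReLU, one can take $p=0$ and $C=(LB/\epsilon)^{O(B)}$.*

*Each round uses at most one call to each encoder and $O(B^2L^{12}/\epsilon^2)$ first-order steps. A step consists of products with $A$ and $A^\top$, a forward and a backward pass through the linearized decoder, and a sort.*

The proof is in Section VI-A. The last term of (3) falls below $\alpha\sqrt n$ after $\lceil\log(CL/\alpha)\rceil$ rounds. The running time is therefore polynomial in $n$, $L$, $B$, $1/\epsilon$, $1/p$ and $\log(1/\alpha)$.

A convolutional AE is not block-wise, but it can be cut into blocks at little cost. Consider $\ell\times\ell$ images, so that $n=\ell^2$. We say that an AE has *receptive radius $q$* if its latent variables can be assigned to image rows with two properties. Each coordinate of $f$ depends only on pixels within $q$ rows of it. Each pixel of $g$ depends only on latent variables within $q$ rows of it.

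**Corollary 1.** *Let $(f,g)$ be $L$-neural as a single block, with $k$ latent variables and receptive radius $q\ge1$. Let $B\ge2$ divide $\ell$, with $5qB^2\le\ell$. If*
$$
k+3n/B\le m\le n,
$$
*then for each $\mathbf x$ with $\|\mathbf x\|\le L\sqrt n$, the conclusions of Theorem 1 hold with $\epsilon=1/B$ and with $2LB$ in place of $L$.*

*Proof.* Cut the image into $B$ horizontal strips. Call a pixel *inner* if all image rows within $2q$ of it lie in its strip. Each strip has at most $4q\ell$ other pixels.

To encode a strip, pad it with zeros, apply $f$, keep the latent variables assigned to the strip, and append the pixels that are not inner. To decode, set the missing latent variables to zero, apply $g$, keep the inner pixels, and copy the others through identity neurons.

This block-wise AE is $2LB$-regular. It returns $g(f(\mathbf x))$ on inner pixels and $\mathbf x$ elsewhere, so its error is no larger than that of $(f,g)$. It has $m_*\le k+4q\ell B+n/B$. Since $4q\ell B+B\le n/B$, Theorem 1 applies. ∎

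**Remark 1.** A linear AE can represent a $k$-dimensional subspace exactly, so no guarantee of the form (3) is possible in general with $m<k$. Corollary 1 approaches this limit in polynomial time whenever $q=o(\ell)$. The number of measurements contains neither $\log\frac1\delta$ nor $\log L$, and the algorithm does not need to know $\delta$ or the noise level.

**Remark 2.** The constant $C$ is independent of the dimension, but it is large. The bound is informative for accurate AEs at high signal-to-noise ratio, which is the regime $\delta\to0$ studied in [1]. Section IV shows that black-box methods cannot avoid exponential growth of $C$ with the undersampling factor $n/m$.

## III. Successive convex refinement algorithm

Suppose that a block is known up to a per-pixel error $r$. If $r$ is a small constant, the encoder gives an approximate latent vector. Linearizing the decoder there is not enough, because the error may concentrate on a few neurons and make the remainder as large as the linear term. However, the remainder is small in $\ell_1$ norm when measured at the neurons. A convex set that allows such remainders costs little more than $k_b$ measurements.

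If $r$ is very large, the block can be replaced by zero. Only a bounded number of *critical* scales $r$ cost the full $n_0$ measurements. The gains arrange that the blocks pass through their critical scales one at a time.

Set
$$
\gamma=\frac{\epsilon}{64\sqrt B},\qquad \theta=\Big(\frac{\gamma}{22L^{10}}\Big)^2,\qquad H_0=\Big\lceil2\log\frac1\theta\Big\rceil,\qquad H=H_0+\Big\lceil\frac{2L}{\theta^4}\Big\rceil .
$$

**Gains.** Let $\lambda_b=2^{-j_b}$. If there are no ReLUs, take $j_b=(b-1)H_0$ and $J=(B-1)H_0$. Otherwise, let $J=\lceil B^2H^2/p\rceil$ and draw the $j_b$ uniformly from $\{0,\dots,J\}$, independently of each other and of $G$.

**Local models.** For one block, an estimate $\mathbf s$ and a scale $r>0$, we define a convex set $\mathcal K(\mathbf s,r)$. If $r>\theta$, it is $\{\mathbf 0\}$. Otherwise let $\hat{\mathbf u}=f(\mathbf s)$. For an $L$-smooth pair,
$$
\mathcal K(\mathbf s,r)=\{g(\hat{\mathbf u})+\nabla g(\hat{\mathbf u})\mathbf v:\ \|\mathbf v\|\le Lr\sqrt{n_0}\}. \tag{4}
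$$

For an $L$-neural pair, put $\tau=r/\theta\le1$. Replace each ReLU on the interval $[0,\tau]$ by $2h^2/\tau-h^3/\tau^2$, leave it unchanged elsewhere, and call the resulting decoder $g^\tau$. Let $D(\mathbf u)$ be the diagonal matrix of activation derivatives of $g^\tau$ at input $\mathbf u$. Define
$$
M(\mathbf u)=O(I-D(\mathbf u)W)^{-1},\qquad R=L^3r\sqrt{n_0},
$$
$$
\mathcal S=\{\mathbf e\in\mathbb R^N:\ \|\mathbf e\|\le4R,\ \|\mathbf e\|_1\le2R^2/\tau\},
$$
and
$$
\mathcal K(\mathbf s,r)=\big\{g^\tau(\hat{\mathbf u})+M(\hat{\mathbf u})\big(D(\hat{\mathbf u})V\mathbf v+\mathbf e\big):\ \|\mathbf v\|\le Lr\sqrt{n_0},\ \mathbf e\in\mathcal S\big\}. \tag{5}
$$

**Iteration.** Start from $\hat{\mathbf x}^0=\mathbf 0$. In round $t=0,\dots,T-1$, let $\rho_t=2^{-t}L\sqrt n$ and $r_{b,t}=\rho_t/(\lambda_b\sqrt{n_0})$, and proceed as follows.

1. Form the product of the local models $\mathcal K_b(\hat{\mathbf x}_b^t,r_{b,t})$. For each $b$, let $\mathcal K^{(b)}$ be this product with its $b$th factor replaced by the ball of radius $r_{b,t}\sqrt{n_0}$ around $\hat{\mathbf x}^t_b$.
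2. By solving $B$ convex problems, find $\mathbf x'\in\bigcup_b\mathcal K^{(b)}$ that minimizes $\|A\mathbf x'-\mathbf y\|$ up to an additive error $\epsilon\rho_t/64$.
3. If $\|\Lambda(\mathbf x'-\hat{\mathbf x}^t)\|\le2\rho_t$, set $\hat{\mathbf x}^{t+1}=\mathbf x'$. Otherwise set $\hat{\mathbf x}^{t+1}=\hat{\mathbf x}^t$.

The union in Step 2 removes the need to know which block is critical. Step 3 keeps the iterates from drifting once they reach the noise floor.

## IV. Limits of black-box recovery

A *black-box method* takes at most $m$ noiseless linear measurements of $\mathbf x$. It may also query any $f_b$ or $g_b$ at any point, and it receives the value and all derivatives there. Measurements and queries may be randomized, adaptive and interleaved. All other computation is free.

This class contains AE-PGD, gradient descent in the latent space [2], and the algorithm of Section III for $L$-smooth pairs.

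**Theorem 2.** *Fix $B\ge1$ and $0<\epsilon<\kappa<1$, and let $k_b=\kappa n_0$ for every $b$. For every sufficiently large $L$ there is $c>0$ such that the following holds for all large $n$. There is a random block-wise AE with $L$-smooth blocks and, for each $\delta\in[0,L^{-3/2}]$, a random signal $\mathbf x$ satisfying*
$$
\max_b\|\mathbf x_b\|\le3\sqrt{n_0},\qquad \|\mathbf x-g(f(\mathbf x))\|\le2\delta\sqrt n \tag{6}
$$
*with probability at least $1-\mathrm e^{-cn}$. Every black-box method that makes at most $\mathrm e^{cn}$ queries has*
$$
\|\hat{\mathbf x}-\mathbf x\|\ge\sqrt{n_0}/L
$$
*with probability at least $1-\mathrm e^{-cn}$, in each of the following cases.*

*(a) $\delta=0$ and $m\le k+(n-k)/B-\epsilon n$.*

*(b) $\delta=0$, the sensing matrix has i.i.d. centered Gaussian entries, and $m\le(1-\epsilon)n$.*

*(c) $1\le m\le n/2$ and $\delta=L^{-3n/(4m)}$.*

The proof is in Section VI-B. Part (a) and Theorem 1 together identify $k+(n-k)/B$ as the exact black-box threshold for smooth AEs. The obstacle is computational, since exhaustive search recovers the same signals from about $k$ measurements [1].

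**Remark 3.** Part (b) shows that the gains are essential. With the sensing matrix of [1], neither AE-PGD nor any other black-box method can be guaranteed to undersample on the basis of accuracy and regularity of the AE alone. For $B=1$, part (a) gives the same conclusion for every sensing matrix.

**Remark 4.** By part (c), any black-box guarantee of the form (3) with $m\le n/2$ must have $C\ge L^{n/(4m)}/(2\sqrt B)$. Take $B\ge8$, $k=n/B$ and $m=4n/B$. Theorem 1 gives $C=L^{O(B)}$ for large $L$, while $C\ge L^{B/16}/(2\sqrt B)$ is necessary. The exponent in Theorem 1 therefore has the correct order for smooth AEs.

## V. Related work

CS with generative models was introduced by Bora et al. [2], whose measurement bound has order $k\log L$. Lower bounds of this order [3], [4] do not conflict with Theorem 1, in which the error constant grows with $L$. Recovery from about $k$ measurements, without regard to computation, is established in [1] and, for other models, in [5], [6].

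Efficient algorithms have required more than an accurate representation. The analyses in [1], [7], [8] use a projection onto the model. Raj, Li and Bresler [9] allow a learned encoder, but assume that it yields an approximate nearest point for every input. Denoising-based message passing [10] assumes a good Gaussian denoiser. The results in [11]–[13] concern expansive networks with random or random-like weights. Latorre, Eftekhari and Cevher [14] assume a smooth, globally near-isometric generator. To our knowledge, Corollary 1 is the first polynomial-time guarantee near the latent dimension for convolutional AEs with arbitrary bounded weights.

The closest result in spirit is that of Donoho, Javanmard and Montanari [15], building on Krzakala et al. [16]. It reaches the information dimension of a known scalar prior by using spatially coupled matrices. Our signal is deterministic, and our model is a non-separable network.

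Several ingredients have precedents. Decoding in an order set by unequal gains comes from superposition coding [17], [18]. Daras et al. [19] use $\ell_1$ balls at an intermediate layer to enlarge the range of a generator, whereas we use them to contain a linearization error. Counting exceptional scales is in the spirit of quantitative differentiation [20].

Gupta et al. [21] prove that posterior sampling with diffusion priors is cryptographically hard for a particular measurement operator. Theorem 2(a) is unconditional in the oracle model and covers all measurement operators. Its proof uses the standard comparison between a planted and an unplanted oracle.

## VI. Proofs

We use the following known facts.

**Lemma 1.** *Let $G$ be as in (2), with $m\le n$, and let $a>0$.*

1. *(Gordon [22].) For a closed subset $\Omega$ of the unit sphere, $\sqrt n\min_{\mathbf v\in\Omega}\|G\mathbf v\|\ge\sqrt{m-1}-w(\Omega)-a$ with probability at least $1-\mathrm e^{-a^2/2}$.*
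2. *([23].) $\|G\|\le3$ with probability at least $1-\mathrm e^{-n/2}$.*
3. *([24].) A 1-Lipschitz function $F$ of a standard Gaussian vector has variance at most 1, and $\mathrm P(F\le \mathrm EF-a)\le\mathrm e^{-a^2/2}$.*
4. *([25].) If $P$ is a uniformly random orthogonal projection of rank $d$ in $\mathbb R^n$ and $\mathbf v$ is fixed, then $\|P\mathbf v\|^2\ge\frac d{4n}\|\mathbf v\|^2$ with probability at least $1-\mathrm e^{-d/4}$.*

### A. Proof of Theorem 1

The local models are built from iterates that depend on $G$. The next lemma places all of them inside a small set that does not depend on $G$.

**Lemma 2.** *Fix one $L$-neural or $L$-smooth pair, and $\mathbf x\in\mathbb R^{n_0}$ with $\|\mathbf x\|\le L\sqrt{n_0}$.*

*(i) For every $r>0$, there are a subspace $\mathcal V$ with $\dim\mathcal V\le k_0+1$ and a compact convex set $\mathcal E\ni\mathbf 0$ with $w(\mathcal E)\le\gamma rn_0$ such that*
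$$
\mathcal K(\mathbf s,r)-\mathbf x\subset\mathcal V+\mathcal E\qquad\text{whenever }\|\mathbf s-\mathbf x\|\le r\sqrt{n_0}.
$$

*(ii) Among the scales $r=L\sqrt B\,2^{-i}$, $i\in\mathbb Z$, there is a set of at most $H$ critical scales outside which*
$$
\operatorname{dist}(\mathbf x,\mathcal K(\mathbf s,r))\le\|\mathbf x-g(f(\mathbf x))\|+\gamma r\sqrt{n_0}\qquad\text{whenever }\|\mathbf s-\mathbf x\|\le r\sqrt{n_0}. \tag{7}
$$
*If there are no ReLUs, the critical scales are those in $(\theta,1/\theta)$.*

*Proof.* **Large scales.** If $r>\theta$, then (i) holds with $\mathcal V=\operatorname{span}(\mathbf x)$ and $\mathcal E=\{\mathbf 0\}$. If $r\ge1/\theta$, then $\|\mathbf x\|\le L\theta r\sqrt{n_0}\le\gamma r\sqrt{n_0}$, which gives (7). We declare the scales in $(\theta,1/\theta)$ critical. They correspond to at most $H_0$ consecutive values of $i$.

From now on $r\le\theta$. Let $\mathbf u=f(\mathbf x)$, so that $\|\hat{\mathbf u}-\mathbf u\|\le Lr\sqrt{n_0}$.

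**Smooth pairs.** By Taylor's theorem, the point of (4) indexed by $\mathbf v$ is within $\frac12L^3r^2\sqrt{n_0}$ of $g(\hat{\mathbf u}+\mathbf v)$. Taking $\mathbf v=\mathbf u-\hat{\mathbf u}$ gives (7).

In turn, $g(\hat{\mathbf u}+\mathbf v)$ is within $2L^3r^2\sqrt{n_0}$ of $g(\mathbf u)+\operatorname{range}\nabla g(\mathbf u)$. Hence (i) holds with $\mathcal V=\operatorname{range}\nabla g(\mathbf u)+\operatorname{span}(g(\mathbf u)-\mathbf x)$ and with $\mathcal E$ the ball of radius $3L^3\theta r\sqrt{n_0}$.

**Neural pairs: an exact expansion.** Every activation of $g^\tau$ has a derivative that is bounded by 2 and is $(4/\tau)$-Lipschitz. Take two inputs with $\|\mathbf u_2-\mathbf u_1\|\le Lr\sqrt{n_0}$. Let $\Delta\mathbf h$ and $\Delta\mathbf a$ be the differences between their pre-activations and between their activations in $g^\tau$.

By the mean value theorem, $\Delta\mathbf a=\bar D\Delta\mathbf h$ for a diagonal $\bar D$ of norm at most 2. Thus $\Delta\mathbf h=(I-W\bar D)^{-1}V(\mathbf u_2-\mathbf u_1)$, and $\|\Delta\mathbf h\|\le R$. The remainder $\mathbf e=\Delta\mathbf a-D(\mathbf u_1)\Delta\mathbf h$ satisfies
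$$
|e_i|\le\min\{4|\Delta h_i|,\ 2|\Delta h_i|^2/\tau\},
$$
so $\mathbf e\in\mathcal S$. Substituting $\Delta\mathbf h=V(\mathbf u_2-\mathbf u_1)+W\Delta\mathbf a$ and solving for $\Delta\mathbf a$ gives
$$
g^\tau(\mathbf u_2)-g^\tau(\mathbf u_1)=M(\mathbf u_1)\big(D(\mathbf u_1)V(\mathbf u_2-\mathbf u_1)+\mathbf e\big),\qquad\mathbf e\in\mathcal S. \tag{8}
$$

**Neural pairs: part (i).** Write $D=D(\mathbf u)$, $\hat D=D(\hat{\mathbf u})$ and $M=M(\mathbf u)$. A point of (5) equals $g^\tau(\hat{\mathbf u})+O\boldsymbol\alpha$, where
$$
\boldsymbol\alpha=\hat D\boldsymbol\zeta+\mathbf e,\qquad\boldsymbol\zeta=V\mathbf v+W\boldsymbol\alpha .
$$
Then $\boldsymbol\zeta=(I-W\hat D)^{-1}(V\mathbf v+W\mathbf e)$, so $\|\boldsymbol\zeta\|\le R+4L^2R\le5L^2R$.

The diagonal of $\hat D-D$ has entries of size at most 4 and Euclidean norm at most $4R/\tau$. By the Cauchy–Schwarz inequality, $\mathbf e'=(\hat D-D)\boldsymbol\zeta$ lies in $10L^2\mathcal S$. Since $\boldsymbol\alpha=D\boldsymbol\zeta+\mathbf e+\mathbf e'$, we have
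$$
O\boldsymbol\alpha=M(DV\mathbf v+\mathbf e+\mathbf e').
$$
Adding (8) with $(\mathbf u_1,\mathbf u_2)=(\mathbf u,\hat{\mathbf u})$ proves the inclusion in (i), with
$$
\mathcal V=\operatorname{range}(MDV)+\operatorname{span}(g^\tau(\mathbf u)-\mathbf x),\qquad\mathcal E=11L^2M\mathcal S .
$$

To bound the width, let $\boldsymbol\omega=M^\top\boldsymbol\xi$. Its entries are centered Gaussians of variance at most $L^4$. For any $a>0$ we have $|\omega_i|\le a+\omega_i^2/(4a)$, and so
$$
\langle\boldsymbol\omega,\mathbf e\rangle\le a\|\mathbf e\|_1+\frac{\|\mathbf e\|}{4a}\Big(\sum_i\omega_i^4\Big)^{1/2}.
$$
Take $a=\theta^{-1/2}$, and use $R^2/\tau=L^6\theta rn_0$, $N\le Ln_0$ and $L\ge2$. This gives
$$
w(M\mathcal S)\le\frac{2aR^2}\tau+\frac{\sqrt{3N}L^4R}a\le\big(2L^6+\sqrt3L^{15/2}\big)\sqrt\theta\,rn_0\le2L^8\sqrt\theta\,rn_0 .
$$
Therefore $w(\mathcal E)\le22L^{10}\sqrt\theta\,rn_0=\gamma rn_0$.

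**Neural pairs: part (ii).** By (8) with $(\mathbf u_1,\mathbf u_2)=(\hat{\mathbf u},\mathbf u)$, we have $g^\tau(\mathbf u)\in\mathcal K(\mathbf s,r)$. It remains to compare $g^\tau(\mathbf u)$ with $g(\mathbf u)$.

Let $\mathbf h^0$ and $\mathbf a^0$ be the pre-activations and activations of the original network at $\mathbf u$. They do not depend on $\tau$. Define
$$
\Phi(\tau)=\sum_{i:\ \phi_i\text{ is a ReLU}}(h_i^0/\tau)^2\,\mathbf 1\{0<h_i^0<\tau\}.
$$
On $(0,\tau)$, the ReLU exceeds its replacement by $h(1-h/\tau)^2\le h$. Hence, if $\phi^\tau$ denotes the modified activations, $\mathbf d=\mathbf a^0-\phi^\tau(\mathbf h^0)$ has norm at most $\tau\sqrt{\Phi(\tau)}$.

The activations $\mathbf a$ of $g^\tau$ at $\mathbf u$ satisfy $\mathbf a^0-\mathbf a=\bar DW(\mathbf a^0-\mathbf a)+\mathbf d$ for a diagonal $\bar D$ of norm at most 2. It follows that
$$
\|g(\mathbf u)-g^\tau(\mathbf u)\|\le L^2\tau\sqrt{\Phi(\tau)}.
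$$
If $\Phi(\tau)\le\theta^4n_0$, the right side is at most $L^2\theta r\sqrt{n_0}\le\gamma r\sqrt{n_0}$, and (7) holds.

We declare the remaining scales critical. The values of $\tau$ form a geometric sequence of ratio 2, so each neuron contributes at most $4/3$ to $\sum_\tau\Phi(\tau)$. There are thus at most $2L/\theta^4$ such scales, and none if there are no ReLUs. ∎

**Lemma 3.** *Let $m\le n$ and $\rho>0$. Let $\mathcal V\subset\mathbb R^n$ be a subspace with $\dim\mathcal V\le m-1-\epsilon n$. Let $\mathcal E\ni\mathbf 0$ be compact and convex, with $w(\mathcal E)\le\epsilon\rho\sqrt n/64$. With probability at least $1-\mathrm e^{-\epsilon^2n/128}$, every $\mathbf v\in\mathcal V+\mathcal E$ with $\|G\mathbf v\|<\epsilon\rho/8$ satisfies $\|\mathbf v\|<\rho/2$.*

*Proof.* Let $\Omega$ be the set of unit vectors in $\mathcal V+(2/\rho)\mathcal E$. By convexity, any $\mathbf v\in\mathcal V+\mathcal E$ with $\|\mathbf v\|\ge\rho/2$ has $\mathbf v/\|\mathbf v\|\in\Omega$. It therefore suffices to show that $\|G\mathbf v\|\ge\epsilon/4$ on $\Omega$.

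Let $P$ project onto $\mathcal V$. Splitting $\boldsymbol\xi$ into $P\boldsymbol\xi$ and $(I-P)\boldsymbol\xi$ gives
$$
w(\Omega)\le\mathrm E\|P\boldsymbol\xi\|+\frac2\rho\,\mathrm E\sup_{\mathbf e\in\mathcal E}\langle(I-P)\boldsymbol\xi,\mathbf e\rangle\le\sqrt{\dim\mathcal V}+\frac{\epsilon\sqrt n}{32},
$$
where the last step uses Jensen's inequality. Moreover, $\sqrt{m-1}-\sqrt{\dim\mathcal V}\ge\epsilon\sqrt n/2$. The claim follows from Lemma 1(1) with $a=\epsilon\sqrt n/8$. ∎

We now prove the theorem.

**At most one block is critical in each round.** Let $\mathcal C_b\subset\mathbb Z$ index the critical scales of $\mathbf x_b$. Since $r_{b,t}=L\sqrt B\,2^{-(t-j_b)}$, block $b$ is critical in round $t$ exactly when $t\in j_b+\mathcal C_b$.

Without ReLUs, all the $\mathcal C_b$ equal the same set of at most $H_0$ consecutive integers, so these translates are disjoint. With random gains, two given translates meet with probability at most $H^2/(J+1)$. Hence all are disjoint with probability at least $1-p$. Fix such gains.

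**The event for $G$.** Fix $t<T$ and $b\in[B]$. Apply Lemma 2(i) to each block $b'\ne b$ at scale $r_{b',t}$, and multiply the resulting sets by $\lambda_{b'}$. For block $b$, use the whole space $\mathbb R^{n_0}$. Taking products gives a subspace $\mathcal V_{t,b}$ and a compact convex set $\mathcal E_{t,b}\ni\mathbf 0$, neither depending on $G$, with
$$
\dim\mathcal V_{t,b}\le m_*+B-1,\qquad w(\mathcal E_{t,b})\le B\gamma\rho_t\sqrt{n_0}=\epsilon\rho_t\sqrt n/64 .
$$
They satisfy $\Lambda(\mathcal K^{(b)}-\mathbf x)\subset\mathcal V_{t,b}+\mathcal E_{t,b}$ whenever
$$
\|\Lambda(\hat{\mathbf x}^t-\mathbf x)\|\le\rho_t . \tag{9}
$$
With probability at least $1-2BT\mathrm e^{-\epsilon^2n/128}$, the conclusion of Lemma 3 holds for all these pairs and $\|G\|\le3$. The rest of the argument is deterministic and applies to every $\mathbf z$.

**Contraction.** Let $\Delta=\|\mathbf x-g(f(\mathbf x))\|+\|\mathbf z\|$. Inequality (9) holds for $t=0$. Suppose that it holds in round $t$ and that $\rho_t>48\Delta/\epsilon$.

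Let $b$ be the critical block, or any block if none is critical. The ball used in $\mathcal K^{(b)}$ contains $\mathbf x_b$, and (7) applies to all other blocks. Hence some $\mathbf x^\circ\in\mathcal K^{(b)}$ satisfies
$$
\|\Lambda(\mathbf x^\circ-\mathbf x)\|\le\|\mathbf x-g(f(\mathbf x))\|+\gamma\sqrt B\rho_t .
$$
Since $\gamma\sqrt B=\epsilon/64$, the point chosen in Step 2 satisfies
$$
\|G\Lambda(\mathbf x'-\mathbf x)\|\le\|A\mathbf x^\circ-\mathbf y\|+\frac{\epsilon\rho_t}{64}+\|\mathbf z\|\le3\Delta+\frac{\epsilon\rho_t}{16}<\frac{\epsilon\rho_t}8 .
$$
Lemma 3 applies whichever of the $B$ sets contains $\mathbf x'$, and it gives $\|\Lambda(\mathbf x'-\mathbf x)\|<\rho_t/2$. Step 3 then accepts $\mathbf x'$, and (9) holds for $t+1$.

**The noise floor.** If $\rho_t>48\Delta/\epsilon$ for all $t<T$, then (9) holds at time $T$. Otherwise it holds at the first time $t_*$ with $\rho_{t_*}\le48\Delta/\epsilon$. By Step 3, the later moves of $\Lambda\hat{\mathbf x}^t$ have total length at most $4\rho_{t_*}$. In both cases,
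$$
\|\Lambda(\hat{\mathbf x}^T-\mathbf x)\|\le\rho_T+240\Delta/\epsilon .
$$
As $\lambda_b\ge2^{-J}$, this proves (3) with $C=240\cdot2^J/\epsilon$. The stated bounds on $C$ follow from the two choices of $J$.

**Running time.** In each convex problem, use the variables $\lambda_b\mathbf v_b/\rho_t$ and $\lambda_b\mathbf e_b/\rho_t$ for the local models, and $\lambda_b(\mathbf x'_b-\hat{\mathbf x}^t_b)/\rho_t$ for the ball. The feasible set then has radius $O(L^3\sqrt B)$, and the objective $\|A\mathbf x'-\mathbf y\|/\rho_t$ is $O(L^3)$-Lipschitz. The projected subgradient method reaches accuracy $\epsilon/64$ in $O(BL^{12}/\epsilon^2)$ steps. Projection onto $\mathcal S$ is a rescaled soft thresholding, which can be computed by sorting. ∎

### B. Proof of Theorem 2

Call an event *negligible* if its probability is at most $\mathrm e^{-c'n}$ for large $n$, where $c'>0$ depends only on $(B,\kappa,\epsilon,L)$.

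**Step 1: the AE.** We describe one block, and draw the blocks independently. Let
$$
d'=\lfloor\epsilon n_0/2\rfloor,\qquad d=\kappa n_0-d',\qquad\eta=1/20,\qquad\beta=C_0/L,
$$
where $C_0\ge1$ is an absolute constant chosen below. We take $L$ large enough that $\beta\le1/20$ and $L^{-3/2}\le\beta/4$.

A *random plane* is a pair $(U,\mathbf c)$. The matrix $U\in\mathbb R^{n_0\times d}$ is a uniformly random orthonormal frame. Given $U$, the center has law $\mathbf c\sim\mathcal N(0,I-\eta^2\Pi)$, where $\Pi=UU^\top$.

Draw a list of $N=\lceil\mathrm e^{c_1n_0}\rceil$ independent planes. Call it *separated* if all centers have norm at most $2\sqrt{n_0}$ and are at least $\sqrt{n_0}$ apart. A difference of two centers is conditionally Gaussian with covariance at least $1.9I$. By chi-squared tail bounds, failure of separation is negligible when $c_1$ is small.

For small $c_1=c_1(\epsilon)$ we also have $N\le2^{d'}$. By a volume argument, we can then fix keys $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^{d'}$ of norm at most $2\sqrt{n_0}$ that are at least $\sqrt{n_0}$ apart.

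Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. Let $\chi_a(\mathbf v)=\chi(\|\mathbf v\|^2/(a^2n_0))$. For a separated list, define
$$
f(\mathbf s)=\sum_j\chi_{1/5}(\mathbf s-\mathbf c_j)\,\chi_\beta\big((I-\Pi_j)(\mathbf s-\mathbf c_j)\big)\,\big(\mathbf p_j,\ U_j^\top(\mathbf s-\mathbf c_j)\big),
$$
$$
g(\mathbf p,\mathbf v)=\sum_j\chi_{1/5}(\mathbf p-\mathbf p_j)\,\chi_{1/5}(\mathbf v)\,(\mathbf c_j+U_j\mathbf v).
$$
For any other list, set $f=0$ and $g=0$.

The terms of each sum have disjoint supports, on which their affine factors have norm at most $3\sqrt{n_0}$. The first two derivatives of $\chi_a$ have norms $O(1/(a\sqrt{n_0}))$ and $O(1/(a^2n_0))$. Hence $f$ is $O(1/\beta)$-Lipschitz, $\|\nabla g\|=O(1)$, and $\nabla g$ is $O(1/\sqrt{n_0})$-Lipschitz. For a suitable $C_0$, the pair is $L$-smooth.

**Step 2: the signal.** For each block $b$, draw a *null list* as above, a uniform index $\iota_b\in[N]$, and one more independent plane $(U_b^*,\mathbf c_b^*)$ with projection $\Pi_b^*$. The *real list*, which defines the AE, is the null list with entry $\iota_b$ replaced by this plane. The two lists have the same law. Let
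$$
\bar{\mathbf x}_b=\mathbf c_b^*+\eta U_b^*\boldsymbol\xi_b,\qquad\mathbf x=\bar{\mathbf x}+\delta\mathbf w,
$$
with $\boldsymbol\xi_b$ and $\mathbf w$ independent standard Gaussian vectors. Given $U_b^*$, the vector $\bar{\mathbf x}_b$ is $\mathcal N(0,I)$. It is therefore independent of $U_b^*$.

Outside a negligible event, all lists are separated and $\|\boldsymbol\xi_b\|,\|\mathbf w_b\|\le2\sqrt{n_0}$. The cutoffs of term $\iota_b$ then equal 1, so
$$
g_b(f_b(\mathbf x_b))=\mathbf c_b^*+\Pi_b^*(\mathbf x_b-\mathbf c_b^*).
$$
This proves (6).

**Step 3: a block must be located before a query can reveal its plane.** Call a query to block $b$ a *hit* in either of the following cases.

- Type I: it is a decoder query whose key part is within $0.4\sqrt{n_0}$ of $\mathbf p_{\iota_b}$, or an encoder query within $0.4\sqrt{n_0}$ of center $\iota_b$ of the null list.
- Type II: it is an encoder query $\mathbf s$ with $\|(I-\Pi_b^*)(\mathbf s-\mathbf c_b^*)\|\le2\beta\sqrt{n_0}$.

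When both lists are separated, they give the same answer to any query that is not a hit.

We append the $B$ output blocks as final encoder queries. Call the method *successful* if $\|\hat{\mathbf x}-\mathbf x\|\le\beta\sqrt{n_0}$. Outside the negligible event above, a successful method hits every block. Since $\beta\ge1/L$, it suffices to rule out success.

For $S\subset[B]$, let $\mathsf R_S$ be the run of the method on the same signal, with real lists for the blocks in $S$ and null lists for the others. Let $\Gamma_S$ be block diagonal, with block $\eta^2\Pi_b^*$ for $b\in S$ and $I$ for $b\notin S$.

For a fixed matrix $A$ and $\mathbf X\sim\mathcal N(0,\Gamma)$, let $\Sigma(A,\Gamma)$ be the covariance of $\mathbf X$ given $A(\mathbf X+\delta\mathbf W)$, where $\mathbf W$ is an independent standard Gaussian vector. It is the minimum over $K$, in the semidefinite order, of
$$
(I-KA)\Gamma(I-KA)^\top+\delta^2KAA^\top K^\top .
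$$
It can therefore only decrease when rows are added to $A$ or when $\Gamma$ decreases. Write $\operatorname{tr}_b$ for the trace of the $b$th diagonal block.

*Claim.* Fix $S$, $b\notin S$ and a query number. Let $A'$ consist of the rows measured before that query in $\mathsf R_S$. The following event is negligible: the query hits block $b$, and $\operatorname{tr}_b\Sigma(A',\Gamma_S)\ge\nu^2n_0$, where $\nu=8\beta/\sqrt{1-\kappa}$.

To prove the claim, note that $(\iota_b,U_b^*)$ is independent of the triple formed by $\bar{\mathbf x}$, the null lists and the run $\mathsf R_S$. If the null list is separated, a hit of Type I has probability at most $1/N$.

For Type II, we have $(I-\Pi_b^*)(\mathbf s-\mathbf c_b^*)=(I-\Pi_b^*)(\mathbf s-\bar{\mathbf x}_b)$. The projection $I-\Pi_b^*$ has rank at least $(1-\kappa)n_0$. By Lemma 1(4), outside a negligible event such a hit implies
$$
\|\mathbf s-\bar{\mathbf x}_b\|\le\nu\sqrt{n_0}/2 . \tag{10}
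$$

Now condition on the randomness of the method, the null lists, and the indices and planted planes of the blocks in $S$. This fixes all oracles of $\mathsf R_S$, and $\bar{\mathbf x}$ is Gaussian with covariance $\Gamma_S$. Each measurement row is then a function of the earlier outcomes. Conditioning on these outcomes one at a time fixes $A'$ and $\mathbf s$, and leaves $\bar{\mathbf x}$ Gaussian with covariance $\Sigma(A',\Gamma_S)\preceq I$.

Thus $\|\mathbf s-\bar{\mathbf x}_b\|$ is a 1-Lipschitz function of a standard Gaussian vector. Under the trace condition its second moment is at least $\nu^2n_0$, so its mean is at least $\nu\sqrt{n_0}-1$. By Lemma 1(3), (10) is then negligible. This proves the claim.

For small $c$, we can take a union bound over all $S$, all $b$, and the $\mathrm e^{cn}+B$ queries. Suppose that none of these events occurs and that the real run is successful. List the blocks as $b_1,\dots,b_B$ in the order of their first hits, and let $S_i=\{b_1,\dots,b_{i-1}\}$.

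The real run agrees with $\mathsf R_{S_i}$ up to and including the choice of its first hit on $b_i$. If $A$ is the final measurement matrix of the real run, the claim and monotonicity give
$$
\operatorname{tr}_{b_i}\Sigma(A,\Gamma_{S_i})<\nu^2n_0,\qquad i=1,\dots,B. \tag{11}
$$

**Step 4: the three cases.** We show that (11) is impossible for large $L$, apart from one more negligible event. Recall that $\nu$ is a constant multiple of $1/L$.

(a) Let $\Gamma=\Gamma_{S_B}$. Since $\Gamma\preceq\Gamma_{S_i}$ for every $i$, summing (11) gives $\operatorname{tr}\Sigma(A,\Gamma)<\nu^2n$. For $\delta=0$, we have $\Sigma(A,\Gamma)=\Gamma^{1/2}P\Gamma^{1/2}$, where $P$ projects onto $\operatorname{range}(\Gamma)\cap\ker(A\Gamma^{1/2})$. The rank of $P$ is at least
$$
n_0+(B-1)d-m\ge\epsilon n/2,
$$
and the nonzero eigenvalues of $\Gamma$ are at least $\eta^2$. Hence $\eta^2\epsilon/2<\nu^2$, which is false for large $L$.

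(b) Here $\Sigma(A,I)$ is the projection onto $\ker A$, a uniformly random subspace of dimension at least $\epsilon n$. By Lemma 1(4), outside a negligible event all its diagonal entries are at least $\epsilon/4$. Then (11) with $i=1$ gives $\epsilon/4<\nu^2$, which is false for large $L$.

(c) Regard $A$ and the order $b_1,\dots,b_B$ as fixed. Let $\mathbf X$ and $\mathbf W$ be independent standard Gaussian vectors, and let $\mathbf Y=A(\mathbf X+\delta\mathbf W)$. Conditioning on $\mathbf X_{S_i}$ gives a prior covariance at most $\Gamma_{S_i}$.

By (11), the covariance of $\mathbf X_{b_i}$ given $(\mathbf Y,\mathbf X_{S_i})$ has trace less than $\nu^2n_0$. Its determinant is therefore less than $\nu^{2n_0}$. The chain rule for mutual information gives
$$
n\ln\frac1\nu<\sum_iI(\mathbf X_{b_i};\mathbf Y\mid\mathbf X_{S_i})=I(\mathbf X;\mathbf Y)\le\frac m2\ln(1+\delta^{-2})\le n\ln(2L^{3/4}).
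$$
This is also false for large $L$. Decreasing $c$ if necessary completes the proof. ∎

## VII. Conclusions

An accurate block-wise or convolutional AE supports efficient and stable CS near its latent dimension, without any projection or denoising property. For smooth black-box AEs, efficiency costs $(n-k)/B$ additional measurements, up to $\epsilon n$, and i.i.d. Gaussian measurements allow essentially no undersampling in the worst case.

Three questions remain. Theorem 1 concerns each fixed signal, and we have not proved a version that is uniform over a class. For ReLU decoders, our bound on $C$ is exponential in a power of $L$, and we do not know whether this is necessary. Finally, Theorem 2 does not apply to algorithms that inspect the weights, for which a matching lower bound would require a computational hardness assumption.
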